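# When an Inexact Inertia Model Breaks a Fixed-Time Workspace Barrier: A Sharp Threshold at Exponent Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time control with an integral barrier Lyapunov function uses a virtual velocity that is unbounded at the workspace walls, and feeds its derivative forward through the inertia matrix. This paper asks whether the barrier survives when that matrix is wrong. We consider fully actuated, nonsingular robots with at least two axes and unlimited control force, tracking a reference that stays a fixed distance inside a moving box. The controller is safe for every robot and every nominal model if and only if its fixed-time exponent satisfies $p>2$ or its superlinear position term is absent. If that term is present and $1<p<2$, a negative diagonal entry of $M^{-1}\hat M$ at the corresponding wall causes collisions at unbounded speed. These occur from an open set of initial states, for any gains and despite the neural adaptation. The same robot is safe with a nearly exact model and also with no model. Removing the term preserves fixed-time convergence under an exact model. No approximation property of the network is assumed.

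## I. INTRODUCTION

A robot that works in contact with a person must yield to that person's force and still remain inside its workspace. A common solution generates a compliant reference by admittance control and tracks it using a barrier Lyapunov function (BLF) [2]. Integral BLFs [3] constrain the position directly. They have been combined with admittance control [4] and extended to moving limits [5].

Sun et al. [1] added fixed-time terms [6], with exponents $p>1$ and $q<1$, to this architecture. They analyse one controller that knows the dynamics exactly, and another that uses a neural network (NN) whose approximation error is assumed bounded. In practice a controller often has an approximate inertia $\hat M$ in place of the true inertia $M$. This case is delicate for the design in [1], because its exponent-$p$ term makes the virtual velocity $\alpha$ unbounded at the walls. The error $(\hat M-M)\dot\alpha$ is therefore unbounded exactly where safety is decided.

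Earlier work gives sufficient conditions for tolerating such errors. The classical condition is $\|I-M^{-1}\hat M\|<1$ [7], which is also assumed in the recent barrier design [8]. The controller of [9] needs an upper bound on the inertia and a condition on the initial state. Safety filters have been studied under scalar gain errors [10] and sector-bounded input errors [11]. Funnel and prescribed performance controllers [12], [13] enforce constraints by a different feedback that uses no model. We know of no result that determines exactly when a fixed-time barrier controller tolerates arbitrary inertia errors.

Under the assumptions of Section II, the contributions are the following.

1. In contrast to the sufficient conditions above, we give a necessary and sufficient one. Safety for all robots and nominal models holds exactly when $p>2$ or the superlinear position term is absent. When that term is present, $1<p<2$ and the sublinear position term is smoothed, a constant nominal inertia is safe for all robots exactly when it is diagonal.
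2. We identify a collision mechanism, given by a sign test on $M^{-1}\hat M$, which no choice of positive gains removes when $p<2$.
3. Compared with [1], our safety results need no bound on the NN approximation error, and they hold from every initial state in the workspace. For $p>2$ we also obtain any prescribed tracking accuracy in fixed time by raising one gain.

Section II sets out the model and lemmas, Section III proves the results, Section IV gives examples, and Section V concludes.

## II. PROBLEM FORMULATION AND PRELIMINARIES

Write $\lceil s\rfloor^r=|s|^r\operatorname{sign}s$, applied componentwise to vectors. The letters $c$ and $L$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, are independent of time and state.

### A. Robot Dynamic Model

The workspace is $\Omega_t=\{x\in\mathbb R^n:|x_i|<h_i(t)\text{ for all }i\}$, and the Cartesian dynamics are

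$$M(x)\ddot x+C(x,\dot x)\dot x+F(t,x,\dot x)=u+f_e. \tag{1}$$

Here $f_e$ is the measured human force, and $F$ collects gravity, friction and unmeasured forces.

*Assumption 1:* On a neighbourhood of the closure of $\bigcup_t\Omega_t$, the matrix $M$ is $C^1$, symmetric and positive definite. The matrix $C$ is continuous and linear in $\dot x$, and $\dot M=C+C^T$. The force $F$ is measurable in $t$, continuous in the state, and $O(1+|\dot x|)$.

A *robot* is any such triple $(M,C,F)$. A *nominal model* $(\hat M,\hat C,\hat F)$ obeys the same conditions, except that $\hat M$ may be semidefinite and $\hat C$ need not be related to $\hat M$.

### B. Admittance Reference and Barrier

The admittance filter enters only through its output $x_r$.

*Assumption 2:* The functions $h_i$ and $x_{r_i}$ are $C^2$ and are bounded together with their first two derivatives. Also $\inf_t(h_i-|x_{r_i}|)>0$.

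We omit the axis index in formulas that concern one axis. Put

$$\xi=\frac xh,\quad \varrho=\frac{x_r}h,\quad B=\frac1{1-\xi^2},\quad z_1=x-x_r,\quad b=z_1B .$$

The integral BLF is $V_1=\sum_iV_{1i}$, where

$$V_{1i}=\int_0^{z_1}\frac{s\,h^2\,ds}{h^2-(s+x_r)^2}=h^2D,\qquad D=\frac{1+\varrho}2\ln\frac{1+\varrho}{1+\xi}+\frac{1-\varrho}2\ln\frac{1-\varrho}{1-\xi}. \tag{2}$$

Differentiation gives

$$\dot V_{1i}=b(\dot x-\beta),\qquad \beta=\dot h\xi+\frac{1-\xi^2}{\xi-\varrho}\Big[h\dot\varrho(\operatorname{artanh}\xi-\operatorname{artanh}\varrho)-2\dot hD\Big]. \tag{3}$$

The singularity at $\xi=\varrho$ is removable.

### C. Controller and Neural Network

Fix $p>1$ and $\frac12<q<1$, and abbreviate

$$a=p-1,\qquad m=2p-1 .$$

With $z_2=\dot x-\alpha$, the controller is

$$\alpha=\beta-\kappa z_1-\theta_2\sigma(z_1)B^{q-1}-\Phi,\qquad \Phi=\theta_1\lceil z_1\rfloor^{m}B^{a}, \tag{4}$$

$$u=\hat M\dot\alpha+\hat C\alpha+\hat F-f_e-(\hat W_i^TS_i)_{i=1}^n-b-\Psi(z_2), \tag{5}$$

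$$\Psi(s)=k_1s+k_2\lceil s\rfloor^m+k_3\lceil s\rfloor^{2q-1},\qquad \dot{\hat W}_i=S_iz_{2i}-k_4\lceil\hat W_i\rfloor^m-k_5\lceil\hat W_i\rfloor^{2q-1}.$$

All gains are positive, except that $\theta_1=0$ is allowed. The basis vectors $S_i$ are bounded, measurable in time and continuous in the state.

We take $\sigma(s)=s(s^2+\delta^2)^{q-1}$ with $\delta\ge0$. The choice $\delta=0$ gives the term $\lceil s\rfloor^{2q-1}$ of [1]. The choice $\delta>0$ keeps $\dot\alpha$ finite at $z_1=0$.

***Remark 1:*** The two controllers of [1] correspond to the exact model without a network and to the zero model with a network. That paper prints the denominator exponents in $\alpha$ as $p+1$ and $q+1$. Its formula for $\dot V_1$ requires $p-1$ and $q-1$, which we use. We likewise take $\beta$ from the identity (3) that it is designed to satisfy.

### D. Problem Formulation

Define $A=M^{-1}\hat M$ and $P=M\dot x-\hat M\alpha$. The closed loop is

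$$\dot P=C^T\dot x+(\hat C-\dot{\hat M})\alpha-b-\Psi(z_2)+\tilde F,\qquad \tilde F=O(1+|\dot x|+|\hat W|), \tag{6}$$

together with $\dot x=M^{-1}P+A\alpha$ and the weight law. This system is continuous in $(x,P,\hat W)$ even when $\delta=0$. Solutions are understood in the Carathéodory sense, and uniqueness is not needed.

The loop is *safe* if every maximal solution with $x(t_0)\in\Omega_{t_0}$ exists and remains in $\Omega_t$ for all $t\ge t_0$. It is *fixed-time safe* if, in addition, for every $T>0$ the quantity

$$N=|\dot x|+|\hat W|+\sum_iB_i$$

is bounded on $[t_0+T,\infty)$ by a constant independent of $t_0$ and of the initial state. In particular, the robot then keeps a uniform distance from the walls after time $T$.

For $K(w)=\frac12w^TMw$ and any absolutely continuous $w$, we will use

$$\dot K(w)=w^T\Big(\frac{d}{dt}(Mw)-C^Tw\Big),\qquad \frac d{dt}\frac{|\hat W|^2}2\le L|\hat W||z_2|-c|\hat W|^{m+1}. \tag{7}$$

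***Lemma 1:*** On each axis, with $\chi=z_1b$, the following hold.

(i) The functions $\beta$ and $\alpha+\Phi$ are bounded. Also $\chi\ge cB-L$ and $c\ln B-L\le V_{1i}\le L(1+\ln B)$.

(ii) $V_{1i}\ge z_1^2/2$ and $\chi\ge V_{1i}+V_{1i}^2/(2h^2)$.

(iii) Let $\theta_1>0$, and regard $\Phi$ and $\varphi=\dot h\xi-\alpha$ as functions of $(t,\xi)$. Then $\partial_\xi\Phi=O(B^{a+1})$ and $\partial_t\Phi=O(B^a)$. For $|\xi|$ near 1,

$$\xi\Phi\ge cB^a,\qquad cB^{a+1}\le\partial_\xi\varphi\le LB^{a+1},\qquad |\partial_t\varphi|\le LB^a .$$

***Proof:*** Near a wall, $z_1$ has the sign of $\xi$ and $|z_1|\ge c$. Part (i) then follows from (2)–(4).

The first inequality in (ii) follows from the integral in (2). Jensen's inequality gives $D\le\ln(1+\chi/h^2)$, which implies the second.

For (iii), use $\partial_\xi B=2\xi B^2$. Near a wall the leading term of $\partial_\xi\Phi$ is $2a\theta_1\xi\lceil z_1\rfloor^mB^{a+1}$, which is positive. There $\varphi-\Phi$ has $\xi$-derivative $O(B^q+\ln B)$ and bounded $t$-derivative. ∎

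***Lemma 2:*** For real $s,r$, with $c,L$ depending only on $m$,

$$s[\Psi(s+r)-\Psi(r)]\ge ck_2|s|^{m+1}, \tag{8}$$

$$s\Psi(s+r)\ge ck_2|s|^{m+1}-L|r|\Psi(|r|). \tag{9}$$

***Proof:*** Each term of $\Psi$ is increasing, and $|\lceil s+r\rfloor^m-\lceil r\rfloor^m|\ge2^{1-m}|s|^m$. This gives (8).

If $|s|\ge2|r|$, the left side of (9) is at least $2^{-m}k_2|s|^{m+1}$. Otherwise both it and $k_2|s|^{m+1}$ are $O(|r|\Psi(|r|))$. ∎

***Lemma 3*** (a standard comparison argument, cf. [6])***:*** Let $E$ be a function of time and state that is locally absolutely continuous along solutions. Suppose that every upper bound on $E$ gives an upper bound on $N$ uniform in time, and that $\dot E\le L-c\max(E,0)^r$ for some $r>1$. Then the loop is fixed-time safe.

***Proof:*** Above the level $E_*=(2L/c)^{1/r}$ we have $\dot E\le-cE^r/2$. Thus $E$ stays bounded above and solutions continue for all time. Integration gives

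$$E(t)\le\max\Big\{E_*,\big[c(r-1)(t-t_0)/2\big]^{-1/(r-1)}\Big\}. \qquad ∎$$

## III. SAFETY AND STABILITY ANALYSIS

We first construct collisions for $p\le2$. We then prove safety in the complementary cases and combine the two directions.

### A. Collisions Below the Threshold

Call $x^*$ a *regular point of face $i$* at time $t^*$ if $|x_i^*|=h_i(t^*)$, while $|x_j^*|<h_j(t^*)$ and $x_j^*\ne x_{r_j}(t^*)$ for all $j\ne i$. Such points are dense in the face. Let $g=1-|\xi_i|$ be the normalised gap to that face.

***Theorem 1:*** Let $\theta_1>0$, and suppose $A_{ii}(x^*)<0$ at a regular point of face $i$.

(i) Let $1<p<2$, with arbitrary gains. Choose $\mu$ with

$$-a<\mu<\min\{a,\ 1-a,\ 1-2a^2\}, \tag{10}$$

which is possible because $0<a<1$. Every solution that starts sufficiently near $(t^*,x^*)$ with

$$-\dot g>g^\mu,\qquad|\dot x|<g^{-a},\qquad|\hat W|<g^{-a} \tag{11}$$

reaches the wall in finite time, with $-\dot g\to\infty$. These initial states form a nonempty open set.

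(ii) If $p=2$ and $k_2$ is sufficiently small, such collisions again occur from a nonempty open set.

Assumption 1 is needed only near $x^*$.

***Proof:*** By reflection, assume that $\xi_i$ is near $+1$, and put $s=-\dot g=\dot\xi_i$. Fix a small neighbourhood $\mathcal N$ of $(t^*,x^*)$ in which $A_{ii}\le-c$ and Lemma 1(iii) applies. We may also arrange that, for $j\neq i$, the quantities $b_j$, $\alpha_j$ and the first partial derivatives of $\alpha_j$ are bounded there. Note that $B_i$ is comparable to $1/g$.

Suppose for the moment that $|\dot x|,|\hat W|<Hg^{-a}$ for a constant $H$. Lemma 1 gives $\dot\alpha=-(\partial_\xi\varphi_i)s\,e_i+O_H(g^{-a})$, where $e_i$ is the $i$th coordinate vector. Substituting (5) into (1) yields

$$\ddot x=-(\partial_\xi\varphi_i)\,s\,Ae_i+O_H\big(g^{-1}+g^{-2a}+k_2g^{-am}\big),\qquad h_i\dot s=\ddot x_i+O_H(g^{-a}). \tag{12}$$

The leading term has size $sg^{-a-1}=a^{-1}\frac d{dt}g^{-a}$, and its $i$th component is positive when $s>0$.

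If $s>g^\mu$, the three upper bounds in (10) make the three remainders negligible as $g\to0$. Here we use $a(m-1)=2a^2$. Hence there are $\gamma,\Gamma>0$, independent of $H$ and $k_2$, such that for sufficiently small $g$,

$$\dot s\ge\gamma\frac d{dt}g^{-a},\qquad|\ddot x|\le\Gamma\frac d{dt}g^{-a}. \tag{13}$$

Set $H=2+\Gamma$ and start from (11) with a small gap $g_0$. Consider the maximal interval on which $(t,x)\in\mathcal N$, $g>0$, $s>g^\mu$ and $|\dot x|,|\hat W|<Hg^{-a}$. On this interval $g$ decreases, and three estimates hold.

- Integrating (13) gives $|\dot x|\le(1+\Gamma)g^{-a}$.
- Since $\mu>-a$, we have $\frac d{dt}(s-g^\mu)\ge s(a\gamma g^{-a-1}-|\mu|g^{\mu-1})>0$.
- Changing variables gives $\int g^{-a}dt\le\int_0^{g_0}r^{-a-\mu}dr=O(g_0^{1-a-\mu})$.

Up to constants, the last integral bounds the elapsed time, the displacement and the growth of $|\hat W|$. It tends to zero with $g_0$.

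The interval is therefore finite, and it can end only through $g\to0$. By (13), $s\ge\gamma(g^{-a}-g_0^{-a})\to\infty$. Finally, (11) holds for small $g$ when $s=2g^\mu$, $\hat W=0$ and the other velocities vanish. This proves (i).

For (ii) we have $a=1$ and $m=3$. Replace $g^\mu$ by $\varepsilon/g$, where $0<\varepsilon<\gamma$ and $2\varepsilon\sup h_i<1$. The leading term in (12) is then at least $c\varepsilon g^{-3}$, and the remainder is $O_H(g^{-2}+k_2g^{-3})$. So (13) holds for small $k_2$ and $g$. It follows that $s-\varepsilon/g$ increases and $\int g^{-1}dt\le g_0/\varepsilon$, and the argument closes as before. ∎

***Remark 2:*** Near face $i$ the controller brakes with a force along $-\hat Me_i$, and the robot accelerates along $-Ae_i$. If $A_{ii}<0$, braking increases the approach speed, which calls for more braking. A similar sign reversal underlies the Painlevé paradox of frictional contact [14].

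For $p<1+1/\sqrt2$ we may take $\mu>0$. An arbitrarily slow approach then causes a collision, provided it starts close enough to the wall.

### B. Safety Above the Threshold

***Theorem 2:*** Let $\theta_1>0$, and take any robot and any nominal model. The loop is fixed-time safe if $p>2$, or if $p=2$ and $k_2$ is sufficiently large.

If $p\ge2$ and $\delta=0$, there is also a time $T_*$ with the following property. For each $\varepsilon>0$, all sufficiently large $k_2$ give $|z_1(t)|\le\varepsilon$ for $t\ge t_0+T_*$, from every initial state.

***Proof:*** Define $w$ by $Mw=P+(M-\hat M)\Phi$. By Lemma 1,

$$w=\dot x+\Phi-A(\alpha+\Phi)=z_2+O(1).$$

Put $R=|w|+\sum_iB_i^a\ge1$. Then $\dot x$ and $\alpha$ are $O(R)$, while $b=O(R^{1/a})$ and $\dot\Phi=O(R^{2+1/a})$. From (6), (7) and (9), with constants independent of $k_2$,

$$\dot K(w)\le-c_1k_2|w|^{m+1}+L\big(k_2+R^{3+1/a}+R|\hat W|\big). \tag{14}$$

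The logarithmic barrier $V_1$ is too weak to absorb these terms, so we use $U=\sum_iB_i^{am-1}$. On each axis $\dot B=2\xi B^2\dot\xi$ and $h\dot\xi=w-\Phi+O(1)$. Lemma 1 and Young's inequality give

$$\dot U\le\sum_i\Big[-cB_i^{a(m+1)}+LB_i^{am}(1+|w|)\Big]\le-c_2R^{m+1}+L_2(1+|w|^{m+1}). \tag{15}$$

For $E=K(w)/k_2+(c_1/L_2)U+\frac12|\hat W|^2$ we obtain

$$\dot E\le-c\big(R^{m+1}+|\hat W|^{m+1}\big)+\frac L{k_2}R^{3+1/a}+L\Big(1+\frac1{k_2}\Big)R|\hat W|+L .$$

Now $3+1/a<m+1$ exactly when $p>2$, with equality at $p=2$. Under either hypothesis, therefore,

$$\dot E\le L-c(R+|\hat W|)^{m+1}.$$

Since $E\le L(R+|\hat W|)^m$, Lemma 3 applies. Its constants $c$, $L$ and $r$ are uniform over all large $k_2$.

For the accuracy claim, this uniformity bounds $B_i$ and $\hat W$ independently of $k_2$ for $t\ge t_0+1$. Then (14) gives $\dot K(w)\le k_2(L-c|w|^{m+1})$, so $w$ is uniformly bounded for $t\ge t_0+2$. From that time on, $G(t)=(M-\hat M)\alpha$ has a modulus of continuity independent of $k_2$ and of the solution. Moreover,

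$$Mz_2=P-G,\qquad\dot P=-\Psi(z_2)+O(1).$$

Fix $\eta\in(0,1)$ and $t_1\ge t_0+3$, and set $v=M^{-1}(P-G(t_1))$. There is $\tau=\tau(\eta)\in(0,1]$ such that $|v-z_2|\le\eta$ on $[t_1-\tau,t_1]$. On that interval, (7) and (9) give

$$\dot K(v)\le-ck_2|v|^{m+1}+L(k_2\eta^{m+1}+1).$$

For sufficiently large $k_2$, it follows that $|z_2(t_1)|=|v(t_1)|\le L\eta$.

By (3), (4) and Lemma 1(ii), we now have $\dot V_{1i}\le L\eta-\theta_2V_{1i}^q$ for $t\ge t_0+3$. The value $V_{1i}(t_0+3)$ is uniformly bounded and $q<1$. Thus $V_{1i}\le(2L\eta/\theta_2)^{1/q}$ after a further time independent of $\eta$. Since $V_1\ge|z_1|^2/2$, it remains only to take $\eta$ small. ∎

### C. Controllers That Are Safe for Every Exponent

The next proof uses energy shaping and a position–momentum cross term, both classical in robot control [15], [16].

***Theorem 3:*** For every $p>1$, every robot and all gains, the loop is fixed-time safe in each of the following cases:

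(a) $\theta_1=0$, with any nominal model;

(b) $\hat M=0$ and $\hat C=0$;

(c) $\hat M$ is constant and diagonal, $\hat C=0$, and $\delta>0$.

***Proof:*** In (a) and (b), set $w=M^{-1}P$ and $\nu_i=0$. In (c), where we may assume $\theta_1>0$, set $w_i=h_i\dot\xi_i$ and $\nu_i=\hat M_{ii}\ge0$. In all cases,

$$w=\dot x+O(1),\qquad z_2=w+\Phi+O(1),\qquad P_i=\nu_i\Phi_i+O(1+|w|). \tag{16}$$

Define

$$Q=\sum_i(B_i+|\Phi_i|^m),\qquad Y=\sum_i\nu_iB_i^{a+1}w_i^2,\qquad Z=1+|w|^2+|w|^m+|\hat W|^2 .$$

For every $\varepsilon>0$, Young's inequality gives

$$\sum_i\nu_iB_i^a(1+|w_i|)\le\varepsilon Y+L_\varepsilon Q^{1/m}. \tag{17}$$

*Step 1: kinetic energy.* We claim that

$$\dot K(w)\le-w^T\big(b+\Psi(z_2)\big)-cY+L(Q+Z). \tag{18}$$

In (a) and (b) this follows from (6) and (7), because $\dot x-w$ is bounded and $(\hat C-\dot{\hat M})\alpha=O(|\dot x|)$.

In (c), write $\zeta_i=\dot h_i\xi_i$, so that $Mw=P-\hat M\varphi+(\hat M-M)\zeta$. The last term has derivative $O(1+|w|)$. Since $\delta>0$, the partial derivatives of $\varphi$ are bounded away from the walls. Lemma 1(iii) therefore gives, everywhere,

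$$-\nu_iw_i\dot\varphi_i\le-c\nu_iB_i^{a+1}w_i^2+Lw_i^2+L\nu_iB_i^a|w_i| .$$

Together with (17), this proves (18).

*Step 2: potential energy.* Choose $\bar\varrho<1$ that bounds every $|\varrho_i|$. Let $\omega:[-1,1]\to[0,1]$ be continuous, zero for $|r|\le(1+\bar\varrho)/2$, and one near $\pm1$. Set

$$\Pi=\sum_ih_i\int_0^{\xi_i}\omega(r)\,\Psi(\Phi_i(t,r))\,dr\ \ge0 .$$

If $\theta_1=0$, then $\Pi=0$. Otherwise, for $\epsilon=\frac12\min(1,am)$,

$$\int_0^{|\xi|}B(r)^{am}dr\le B(\xi)^{am-\epsilon}\int_0^1B(r)^\epsilon dr ,$$

so $\Pi=O(Q^{1-\epsilon/(am)})$.

On the support of $\omega$ we have $|\partial_t\Phi|\le L|\Phi|$. Also $|s\Psi'(s)|\le m|\Psi(s)|$ for $s\neq0$. Hence $|\partial_t\Pi|\le L\Pi$ at fixed $\xi$, and

$$\dot\Pi=w^T\Psi(\Phi)+O(Q+|w|),\qquad\dot V_1=w^Tb+O(Q).$$

Next,

$$w_i\big[\Psi(z_{2i})-\Psi(\Phi_i)\big]\ge c|w_i|^{m+1}-LQ .$$

For large $|w_i|$ this follows from (8) and (16). For bounded $w_i$ the left side is $O(Q)$. Adding these estimates to (18) gives

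$$\frac d{dt}\big(K(w)+V_1+\Pi\big)\le-c|w|^{m+1}-cY+L_1(Q+Z). \tag{19}$$

*Step 3: cross term.* If $|\Phi_i|$ exceeds a large multiple of $1+|w_i|$, then $|z_{1i}|\ge c$ and $|z_{2i}|\ge|\Phi_i|/2$, and $z_{1i},z_{2i}$ have the same sign. Otherwise $|\Phi_i|^m$ and $\Psi(z_{2i})$ are both $O(Z)$. In either case,

$$z_{1i}\Psi(z_{2i})\ge c|\Phi_i|^m-LZ .$$

Using (6), (16) and $z_{1i}b_i\ge cB_i-L$, we obtain

$$\frac d{dt}(z_1^TP)\le-c_3Q+LZ+L\sum_i\nu_iB_i^a(1+|w_i|). \tag{20}$$

Now take

$$E=K(w)+V_1+\Pi+\frac{2L_1}{c_3}z_1^TP+\frac12|\hat W|^2 .$$

By (7), (17), (19) and (20),

$$\dot E\le L-c\Sigma,\qquad\Sigma=Q+|w|^{m+1}+|\hat W|^{m+1}.$$

Every term of $E$ is $O(\Sigma^{r'})$ for some $r'<1$. Since $z_{1i}\Phi_i\ge0$, (16) gives $z_1^TP\ge-L(1+|w|)$. An upper bound on $E$ therefore bounds $w$, $\hat W$ and $V_1$, and hence $N$. Lemma 3 completes the proof. ∎

### D. The Classification

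***Corollary 1:*** Let $n\ge2$, and fix the gains, the workspace and the reference.

(i) The loop is safe for every robot and every nominal model if and only if $\theta_1=0$ or $p>2$.

(ii) Let $\theta_1>0$, $1<p<2$ and $\delta>0$. A nominal model with constant $\hat M$ and $\hat C=0$ is safe for every robot if and only if $\hat M$ is diagonal.

In these safe cases the loop is fixed-time safe.

***Proof:*** Sufficiency is given by Theorems 2 and 3.

For necessity, let $\hat M$ be constant and not diagonal. For some $i$, the vectors $e_i$ and $\hat Me_i$ are linearly independent. Choose $v$ with $v^Te_i=1$ and $v^T\hat Me_i=-1$. The robot with $M=(vv^T+\epsilon I)^{-1}$, $C=0$ and $F=0$ has

$$A_{ii}=-1+\epsilon\hat M_{ii}<0$$

for small $\epsilon>0$. Theorem 1(i) then gives a collision whenever $\theta_1>0$ and $p<2$.

For $p=2$ in (i), take $\hat C=0$ and $\hat F=0$, and multiply both inertias by a large number $\lambda$. This leaves $A$ unchanged and replaces $k_2$ in (12) by $k_2/\lambda$. The proof of Theorem 1(ii) applies. ∎

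### E. Accurate Models

Measure the model error by

$$\Delta=\sup_{x,\ |v|=1}\Big(\|M-\hat M\|+\|\partial_v(M-\hat M)\|+\|C(x,v)-\hat C(x,v)\|\Big),$$

where $x$ ranges over $\bigcup_t\Omega_t$ and $\partial_v$ is the directional derivative.

***Theorem 4:*** Fix a robot, any $p>1$ and the gains.

(i) There is $\Delta_0>0$ such that the loop is fixed-time safe whenever $\Delta\le\Delta_0$.

(ii) Suppose the model is exact, including $\hat F=F$, the network is absent, and $\delta=0$. Then, even with $\theta_1=0$, both $z_1$ and $z_2$ vanish after a time independent of the initial state.

***Proof:*** (i) By Theorem 3 we may assume $\theta_1>0$. Let $\Delta\le1$, $w=M^{-1}P$ and $\bar B=\max_iB_i$. Then

$$w-z_2=O(\Delta\bar B^a),\qquad\dot x=O(|w|+\bar B^a),\qquad C^TA+\hat C-\dot{\hat M}=O(\Delta|\dot x|).$$

Also $b^T\Phi\ge c\bar B^p-L$. Equations (3), (6), (7) and (9) give

$$\frac d{dt}\big(K(w)+V_1\big)\le-c\big(|w|^{2p}+\bar B^p\big)+L\Delta\,\Xi+|w||\tilde F|+L,$$

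where $\Xi=\bar B^p+\bar B^{2pa}+|w|^2\bar B^a+|w|\bar B^{2a}$.

If $p\le3/2$, Young's inequality gives $\Xi=O(|w|^{2p}+\bar B^p)$. In this case take $E=K(w)+V_1+\frac12|\hat W|^2$.

If $p>3/2$, then $\Xi=O(|w|^{2p}+\bar B^{2pa})$ and $am>1$. Since $h_i\dot\xi_i=w_i-\Phi_i+O(1+\Delta\bar B^a)$, the calculation in (15) gives

$$\dot U\le-c\bar B^{2pa}+L(1+|w|^{2p})$$

for small $\Delta$. In this case add a small fixed multiple of $U$ to $E$.

In both cases the dissipation absorbs $L\Delta\,\Xi$ when $\Delta$ is small. The terms $|w||\tilde F|$ and $|\hat W||z_2|$, and $E$ itself, are bounded by a multiple of a power less than one of the total dissipation, which includes $|\hat W|^{2p}$. Lemma 3 applies.

(ii) For $V=V_1+K(z_2)$,

$$\dot V=-\sum_i(\kappa\chi_i+\theta_2\chi_i^q)-z_2^T\Psi(z_2).$$

By Lemma 1(ii), the $i$th summand is at least $c(V_{1i}^2+V_{1i}^q)$. Also $z_2^T\Psi(z_2)\ge c(K(z_2)^p+K(z_2)^q)$. One of the $n+1$ terms of $V$ is at least $V/(n+1)$, so

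$$\dot V\le-c(V^r+V^q),\qquad r=\min(2,p).$$

The settling time is therefore at most $\frac1{c(r-1)}+\frac1{c(1-q)}$. ∎

***Remark 3:*** The barrier itself supplies the superlinear decay for which $\Phi$ was introduced. Setting $\theta_1=0$ thus keeps fixed-time convergence under an exact model, and it gives safety under every nominal model.

## IV. ANALYTICAL EXAMPLES

### A. Constant Inertia

Consider a robot with an unmodelled added inertia:

$$\hat M=\begin{bmatrix}1&2\\2&5\end{bmatrix},\qquad M=\hat M+2\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad A=\frac15\begin{bmatrix}-1&-6\\2&7\end{bmatrix}.$$

The eigenvalues of $A$ are $1$ and $1/5$, yet $A_{11}<0$. The theorems give the following outcomes, with $C=\hat C=0$.

| Controller | Outcome |
|---|---|
| This $\hat M$, $\theta_1>0$, $1<p<2$ | Collisions for all gains |
| This $\hat M$, $\theta_1>0$, $p=2$ | Collisions for small $k_2$, safe for large $k_2$ |
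| This $\hat M$, with $p>2$ or $\theta_1=0$ | Safe for all gains |
| Zero or exact nominal inertia, any $p>1$ | Safe for all gains |

### B. Two-Link Manipulator

Take as nominal model the planar arm of [1], with point masses $m_1,m_2$, link lengths $l_1,l_2$, joint angles $q_1,q_2$ and Jacobian $J$. Let $\hat M_q$ be its joint-space inertia. Suppose the true arm has an additional rotor inertia $I_r>0$ at the elbow, so that $M_q=\hat M_q+I_re_2e_2^T$. The Sherman–Morrison formula gives

$$A=JM_q^{-1}\hat M_qJ^{-1}=I-\tau\,(J\hat M_q^{-1}e_2)(e_2^TJ^{-1}),\qquad\tau=\frac{I_r}{1+I_r(\hat M_q^{-1})_{22}}>0 .$$

Differentiating $|x|^2=l_1^2+l_2^2+2l_1l_2\cos q_2$ gives $e_2^TJ^{-1}=-x^T/(l_1l_2\sin q_2)$.

At $q_2=0$ we have $J=(-\sin q_1,\cos q_1)^T(l_1+l_2,\ l_2)$, and the second row of $\hat M_q$ is $m_2l_2(l_1+l_2,\ l_2)$. Hence $J\hat M_q^{-1}e_2=(-\sin q_1,\cos q_1)^T/(m_2l_2)$ there. As $q_2\to0$,

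$$A_{11}=-\frac{\tau(l_1+l_2)\sin q_1\cos q_1}{m_2l_1l_2^2\sin q_2}+O(1).$$

In the set-up of [1], the reach is $0.6$ and the half-widths at $t=0$ are $0.53$ and $0.48$. The face $x_1=0.53$ meets the circle of full reach at $x_2\approx0.28$, where $0<q_1<\pi/2$. Points of this face just inside the circle are nonsingular, and on the branch $q_2>0$ they have $A_{11}<0$. By Theorem 1, every $I_r>0$, however small, produces collisions there when $\theta_1>0$ and $1<p<2$.

These points approach the kinematic singularity as $I_r\to0$. Assumption 1 fails on this box as a whole, so Theorem 4 does not apply. The simulation in [1] uses $p=3$, which lies outside the range of Theorem 1.

## V. CONCLUSIONS

Under Assumptions 1 and 2, with at least two axes, the fixed-time integral barrier controller tolerates every inertia error exactly when $p>2$ or its superlinear position term is removed. For $1<p<2$, a coupled but inaccurate inertia model can cause collisions in a robot that would be safe with no model. The neural network is not needed for any of the safety results, and it does not prevent the collisions.

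The classification concerns safety over all robots. For an individual pair $(M,\hat M)$ with $p<2$, we have given a sufficient condition for collision and several sufficient conditions for safety, but no exact criterion. Actuator limits, sampling, and references that the operator pushes out of the workspace are not covered.

## REFERENCES

[1] Y. Sun, M. Van, S. McIlvanna, Nguyen Minh Nhat, S. McLoone, D. Ceglarek and S. S. Ge, "Fixed-time adaptive neural control for physical human-robot collaboration with time-varying workspace constraints," arXiv:2303.02456, 2023.

[2] K. P. Tee, S. S. Ge and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, 2009.

[3] K. P. Tee and S. S. Ge, "Control of state-constrained nonlinear systems using integral barrier Lyapunov functionals," *IEEE Conf. Decision and Control*, 2012.

[4] W. He, C. Xue, X. Yu, Z. Li and C. Yang, "Admittance-based controller design for physical human–robot interaction in the constrained task space," *IEEE Trans. Autom. Sci. Eng.*, vol. 17, 2020.

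[5] L. Liu et al., "Time-varying IBLFs-based adaptive control of uncertain nonlinear systems with full state constraints," *Automatica*, vol. 129, 2021.

[6] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[7] M. W. Spong and M. Vidyasagar, "Robust linear compensator design for nonlinear robotic control," *IEEE J. Robot. Autom.*, vol. 3, 1987.

[8] S. Gupta et al., "Adaptive artificial time-delay control with barrier Lyapunov constraints for Euler-Lagrange robots," arXiv:2605.31405, 2026.

[9] Y. Wang and X. Xu, "Safe control of Euler-Lagrange systems with limited model information," arXiv:2309.04839, 2023.

[10] Z. Lyu, Y. Hong, L. Xie and M. Krstic, "Safety margins of inverse optimal ISSf controllers," arXiv:2510.26397, 2025.

[11] J. Buch, S.-C. Liao and P. Seiler, "Robust control barrier functions with sector-bounded uncertainties," arXiv:2109.02537, 2021.

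[12] T. Berger, H. H. Lê and T. Reis, "Funnel control for nonlinear systems with known strict relative degree," *Automatica*, vol. 87, 2018.

[13] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, 2014.

[14] A. R. Champneys and P. L. Várkonyi, "The Painlevé paradox in contact mechanics," *IMA J. Appl. Math.*, vol. 81, 2016.

[15] M. Takegaki and S. Arimoto, "A new feedback method for dynamic control of manipulators," *J. Dyn. Syst. Meas. Control*, vol. 103, 1981.

[16] D. E. Koditschek, "Strict global Lyapunov functions for mechanical systems," *American Control Conf.*, 1988.
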